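# Empirical coordination of real-valued actions in the finite blocklength regime: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study empirical coordination at blocklength $n$ when the source and the action are real numbers, and their joint empirical distribution must lie within quadratic Wasserstein distance $\delta_n$ of a target. For every non-product target with a positive $C^2$ density on the unit square, we determine the best precision, up to a factor $1+o(1)$, along every sequence of rates tending to the mutual information. The optimal rate has a sharp transition inside the usual $\delta$-convention. Take $\delta_n=c\sqrt{\ln n/n}$. If $c^2<1/(8\pi)$, the optimal rate exceeds the mutual information by $n^{-4\pi c^2+o(1)}$, so the $O(1/\sqrt n)$ bound known for finite alphabets does not carry over. If $c^2>1/(8\pi)$, it lies below the mutual information by an explicit amount governed by a Fisher information. The same precision formula holds for correlated, nondegenerate Gaussian targets, provided that the excess rate vanishes fast enough. As a by-product, we obtain the lower tail of the planar random matching cost on a doubly logarithmic scale.

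## I. Introduction

In empirical coordination, a decoder receives a limited description of a source and must act so that the joint empirical distribution of source and actions is close to a target. The question goes back to Gossner et al. [1] and to Cuff et al. [2], who showed that a single link needs rate $I(U;V)$. In control problems the actions are often real numbers [3]. Raginsky [4] extended the first-order theory to such alphabets by testing the empirical distribution against a Glivenko–Cantelli class of functions.

Following the finite blocklength analyses of channel coding [5] and lossy compression [6], Massicot, Cervia and Le Treust [7] proved that, on finite alphabets, the optimal coordination rate at error probability $\epsilon$ is at most
$$
I(U;V)+\sqrt{\frac{\mathsf{Var}(\mathbb E[\imath(U;V)|U])}{n}}\,\mathcal Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big). \tag{1}
$$
Here $\imath$ is the information density and $\mathcal Q$ is the Gaussian tail function. The bound holds for every typicality threshold obeying the $\delta$-convention, namely $\delta_n\to0$ and $n\delta_n^2\to\infty$. The same authors later gave a converse [8] and, for generic targets, a matching second-order expansion [9]. These results use the method of types, and their remainders grow with the alphabets. We know of no counterpart for continuous alphabets.

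For real $U$ and $V$, the empirical distribution is a cloud of $n$ points in the plane. The Wasserstein distance from an i.i.d. cloud to its law is the subject of random matching theory. On the square, Ajtai, Komlós and Tusnády [10] found its order, $\sqrt{\ln n/n}$. The constant for the quadratic cost was predicted by Caracciolo et al. [11] and proved by Ambrosio, Stra and Trevisan [12], with extensions to nonuniform densities [13] and to the Gaussian law [14]. Point processes whose fluctuations are sufficiently suppressed are known to avoid the logarithm [15], [16].

This article determines how much communication it takes to suppress these fluctuations. The answer is a single formula for the best precision (Theorem 2), from which the optimal rate follows (Theorem 1). Achievability combines random coding, applied to the ranks of the source, with stratified sampling and the theorem of [12]. The converse uses multiscale test functions as in [10] and the Fourier linearization of [11], [12]. Its main new step is a lower bound on the matching cost that has the sharp constant, holds for every codeword, and fails so rarely that it survives a union bound over the codebook.

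### A. Notation

Rates are in nats, $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. The target $P$ has density $p$ on $\Omega=\mathcal U\times\mathcal V$, with marginals $P_U,P_V$. We consider two cases.

- **(B)** $\mathcal U=\mathcal V=[0,1]$, and $p$ is positive and $C^2$ on the closed square.
- **(G)** $\mathcal U=\mathcal V=\mathbb R$, and $P$ is centered Gaussian with invertible covariance $\Sigma$.

The quadratic Wasserstein distance, on the line or in the plane, is
$$
W(\mu,\nu)\triangleq\min_{X\sim\mu,\;Y\sim\nu}\big(\mathbb E|X-Y|^2\big)^{1/2}. \tag{2}
$$
A pair $(U^n,V^n)$ has empirical distribution $\hat P=\frac1n\sum_t\delta_{(U_t,V_t)}$. We call it $\delta$-typical if $W(\hat P,P)\le\delta$.

With $\imath=\ln\big(p/(p_Up_V)\big)$, set
$$
I\triangleq\int\imath\,dP=I(U;V),\qquad J\triangleq\int|\nabla\imath|^2\,dP. \tag{3}
$$
Thus $J$ is the Fisher information of $P$ relative to $P_U\otimes P_V$, and $J>0$ exactly when $I>0$. Finally, let
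$$
\Psi(\eta)\triangleq\frac1{4\pi}\int_\Omega\ln_+\frac{p(x)}{\eta}\,dx. \tag{4}
$$
Direct integration gives, as $\eta\to0$,
$$
\Psi(\eta)\sim\frac1{4\pi}\ln\frac1\eta\ \text{ in case (B)},\qquad
\Psi(\eta)\sim\frac{\sqrt{\det\Sigma}}4\ln^2\frac1\eta\ \text{ in case (G)}. \tag{5}
$$

### B. Formulation of the problem

The coding scheme is that of [7]. The source $U^n$ is i.i.d. with law $P_U$, the encoder sends $M=\sigma(U^n)\in\mathcal M$, and the decoder plays $V^n=\tau(M)$.

**Definition 1.** A pair $(\sigma,\tau)$ is an $(n,R,\delta,\epsilon)$-code if $|\mathcal M|\le e^{nR}$ and
$$
\mathbb P[W(\hat P,P)>\delta]\le\epsilon. \tag{6}
$$
The optimal rate $\mathsf R(n,\delta,\epsilon)$ is the infimum of the $R$ for which such a code exists. The optimal precision $\mathsf D(n,R,\epsilon)$ is the infimum of the $\delta$ for which one exists.

Define the critical tolerance
$$
\delta_n^*\triangleq\sqrt{\frac{\ln n}{8\pi n}}\ \text{ in case (B)},\qquad
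\delta_n^*\triangleq\frac{(\det\Sigma)^{1/4}\ln n}{4\sqrt n}\ \text{ in case (G)}. \tag{7}
$$

**Theorem 1.** *Let $P$ satisfy (B) or (G), with $I>0$. Fix $\epsilon\in(0,1)$ and let $\delta_n\to0$.*

*(i) Suppose that $\limsup\delta_n/\delta_n^*<1$. Suppose also that $n\delta_n^2\to\infty$ in case (B), and that $n\delta_n^2/\ln n\to\infty$ in case (G). Then*
$$
\mathsf R(n,\delta_n,\epsilon)=I+e^{-(1+o(1))\ell_n}, \tag{8}
$$
*where $\ell_n=4\pi n\delta_n^2$ in case (B) and $\ell_n=2\sqrt n\,\delta_n(\det\Sigma)^{-1/4}$ in case (G).*

*(ii) If $\liminf\delta_n/\delta_n^*>1$, then*
$$
\mathsf R(n,\delta_n,\epsilon)=I-(1+o(1))\sqrt{J\big(\delta_n^2-(\delta_n^*)^2\big)}. \tag{9}
$$

*(iii) In case (B), $\mathsf R(n,\delta_n,\epsilon)\to I$ if and only if $n\delta_n^2\to\infty$.*

All three statements come from the following formula, which also holds at the transition itself.

**Theorem 2.** *Let $P$ satisfy (B) or (G), with $I>0$. Fix $\epsilon\in(0,1)$, let $R_n\to I$, and put $\eta_n=(R_n-I)_++n^{-1/2}$. In case (G), assume that $\ln(1/\eta_n)/\sqrt{\ln n}\to\infty$. Then $\mathsf D(n,R_n,\epsilon)\sim d_n$, where*
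$$
d_n^2\triangleq\frac{\Psi(\eta_n)}n+\frac{(I-R_n)_+^2}{J}. \tag{10}
$$

**Remark 1.** The analogue of (1) holds in regime (ii) and fails in regime (i). On the square, the $\delta$-convention is thus exactly the condition for the first-order rate to be $I$, but it does not determine the next term. The leading terms above do not depend on $\epsilon$. We do not identify the lower-order terms that do.

**Remark 2.** At rate $I$ in case (B), the optimal squared precision is asymptotically $\ln n/(8\pi n)$. An exact simulation of the channel $P_{V|U}$ would produce i.i.d. pairs, whose mean squared distance to $P$ is asymptotically $\ln n/(4\pi n)$ [13]. The best code halves this error at no cost in rate.

**Remark 3.** Formula (10) can be read as follows in case (B). Prescribing the number of points in cells that hold about $N$ points each costs a rate of order $(\ln N)/N$, and leaves a squared error of $\ln N/(4\pi n)$. Moving the target a distance $d$ along $-\nabla\imath$ saves a rate $d\sqrt J$, since $\sqrt J$ is the Wasserstein slope of relative entropy [17]. The two displacements are asymptotically orthogonal. A move of order $n^{-1/2}$ is negligible in distance, yet it pays for $N\approx\sqrt n$.

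### C. A numerical example

The example in [7] uses thresholds $\delta_n=\sqrt{\ln n/n}/q$ with $q=5$ and $q=10$. Take this family as Wasserstein tolerances for any target of type (B) with $I>0$. The transition occurs at $q=\sqrt{8\pi}\approx5.013$. Table I lists the asymptotic behavior given by Theorem 1.

| $q$ | $\mathsf R(n,\delta_n,\epsilon)-I$ |
|---|---|
| 3 | $\sim-0.267\sqrt{J\ln n/n}$ |
| 5 | $\sim-0.0145\sqrt{J\ln n/n}$ |
| 6 | $+\,n^{-0.349+o(1)}$ |
| 10 | $+\,n^{-0.126+o(1)}$ |

*Table I. Asymptotic gap to the mutual information, with rounded constants.*

For a Gaussian target with unit variances and correlation $\rho$, one has $J=2\rho^2/(1-\rho^2)$. With $\rho=0.8$, this gives $I\approx0.511$, $J\approx3.56$ and $\delta_n^*\approx0.194\ln n/\sqrt n$.

## II. Proof of Theorem 1

### A. Further notation and tools

Inequalities are asserted for $n$ large enough. Positive constants $c,C$ may depend on the target and on fixed parameters, but never on $n$, the code or a codeword.

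Lemmas 2 and 3 allow $I=0$. They concern any sequence $\eta=\eta_n$ such that, with $L\triangleq\ln(1/\eta)$ and some fixed $a_0<1$,
$$
\eta\to0,\qquad \eta\ge n^{-a_0},\qquad\text{and in case (G)}\quad L^2/\ln n\to\infty. \tag{11}
$$
The sequence of Theorem 2 qualifies. We abbreviate $\Psi=\Psi(\eta)$. By (5), for fixed $c>0$ and $b\in\mathbb R$,
$$
(1-o(1))\frac L{4\pi}\le\Psi\le CL^2,\qquad \Psi(cL^b\eta)\sim\Psi. \tag{12}
$$

We use two published results on $W$. The first is [12, Theorem 1.1]. If $\hat\mu_N$ is the empirical distribution of $N$ i.i.d. points with the uniform law $\mu$ on $[0,1]^2$, then
$$
\mathbb E\,W^2(\hat\mu_N,\mu)\sim\frac{\ln N}{4\pi N}. \tag{13}
$$
The second is the one-dimensional case of the inequality $W(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of [18]. If $\mu$ has a positive density $\rho$ on an interval that also carries $\nu$, their distribution functions satisfy
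$$
W^2(\mu,\nu)\le4\int\frac{(F_\mu-F_\nu)^2}{\rho}. \tag{14}
$$

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. For an empirical distribution $\hat P$, write
$$
\hat W=W(\hat P,P),\qquad \hat\imath=\int\imath\,d\hat P,\qquad s=(I-\hat\imath)_+.
$$
Taylor's formula along an optimal coupling gives, for every $F\in C^2(\Omega)$ with bounded Hessian,
$$
\int F\,d(\hat P-P)\le\|\nabla F\|\,\hat W+\tfrac12\sup|D^2F|\;\hat W^2. \tag{15}
$$
The Hessian of $\imath$ is bounded in both cases, so the choice $F=-\imath$ yields
$$
s\le\sqrt J\,\hat W+C\hat W^2. \tag{16}
$$

### B. Proof of Theorem 1

We first deduce Theorem 1 from Theorem 2. The latter is proved in Section II-F, using Lemmas 1 and 2 for achievability and Lemma 3 for the converse.

Note that $\mathsf D(n,R,\epsilon)<\delta$ implies $\mathsf R(n,\delta,\epsilon)\le R$, and that $\mathsf D(n,R,\epsilon)>\delta$ implies $\mathsf R(n,\delta,\epsilon)\ge R$. Fix a small $\gamma>0$.

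For (i), we have $\ell_n\to\infty$ and $\limsup\ell_n/\ln n<1/2$. Take $R_n=I+e^{-(1\pm\gamma)\ell_n}$. Then $\ln(1/\eta_n)\sim(1\pm\gamma)\ell_n$, and Theorem 2 applies. By (5), $d_n^2/\delta_n^2$ tends to $1\pm\gamma$ in case (B), and to $(1\pm\gamma)^2$ in case (G). The optimal rate therefore lies between the two choices of $R_n$.

For (ii), take $R_n=I-(1\pm\gamma)\sqrt{J(\delta_n^2-(\delta_n^*)^2)}$. Since $\Psi(n^{-1/2})/n\sim(\delta_n^*)^2$,
$$
d_n^2=(1+o(1))(\delta_n^*)^2+(1\pm\gamma)^2\big(\delta_n^2-(\delta_n^*)^2\big).
$$
The ratio $d_n/\delta_n$ stays bounded away from $1$, on the side given by the sign. Again the optimal rate lies between the two choices. Letting $\gamma\to0$ proves (i) and (ii).

For (iii), suppose that $n\delta_n^2\to\infty$. Apply (i) to $\min(\delta_n,\delta_n^*/2)$ and (ii) to $\max(\delta_n,2\delta_n^*)$, and use monotonicity in $\delta$. Conversely, if the optimal rate tends to $I$, apply Theorem 2 with $R_n=\mathsf R(n,\delta_n,\epsilon)+1/n$. It gives $n\delta_n^2\ge(1-o(1))\Psi(\eta_n)\to\infty$. ∎

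### C. Bounding the error of a random codebook through ranks

The random coding bound of [6, Theorem 9] and [7, Lemma 1] involves the probability that one codeword is typical with a given source sequence. Sorting reduces this to a single unconditional probability.

**Lemma 1.** *Let $\hat P'$ be the empirical distribution of $n$ i.i.d. pairs $(U'_t,V'_t)$ with law $P_U\otimes P_V$. For $a,b>0$, set*
$$
\Pi\triangleq\mathbb P\big[W(\hat P',P)\le a,\ W(\hat P'_U,P_U)\le b\big].
$$
*For every $|\mathcal M|$ there is a code such that*
$$
\mathbb P[\hat W>a+2b]\le\mathbb P[W(\hat P_U,P_U)>b]+e^{-|\mathcal M|\Pi}. \tag{17}
$$

*Proof of Lemma 1.* Fix $u^n$ whose empirical distribution is within distance $b$ of $P_U$. Permute the pairs $(U'_t,V'_t)$ so that their first coordinates are ordered like $u^n$. The permutation does not depend on the $V'_t$, so the permuted second coordinates are still i.i.d. with law $P_V$.

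Now replace the first coordinates by $u^n$. Monotone matching is optimal on the line. Hence, on the event defining $\Pi$, this moves the joint empirical distribution by at most $2b$. An i.i.d. codeword is therefore $(a+2b)$-typical with $u^n$ with probability at least $\Pi$.

Draw $|\mathcal M|$ independent codewords, and let the encoder select a typical one when possible. For the above $u^n$, it fails with probability at most $(1-\Pi)^{|\mathcal M|}\le e^{-|\mathcal M|\Pi}$. Averaging over $U^n$ and fixing a codebook gives (17). ∎

### D. Bounding the probability of typical sequences from below

We first truncate the target. In case (B), let $S=\Omega$. In case (G), let $S$ be the rectangle
$$
|u|\le4\sqrt{\Sigma_{11}\ln n},\qquad |v|\le4\sqrt{\Sigma_{22}\ln n}.
$$
By (11), the area $A$ of $S$ satisfies $A=o(\Psi)$ and $A\le L^2$. Put $\bar P=P(\cdot|S)$, with density $\bar p$.

Gaussian tail bounds give $\int_{S^c}(1+|x|^2)\,dP=O(n^{-7})$. Thus $W(\bar P,P)=O(1/n)$ and $D(\bar P\|P_U\otimes P_V)=I+O(1/n)$. Also $\bar p_U\sim p_U$ uniformly on the projection of $S$, because the correlation is less than $1$ in absolute value.

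Next we displace the target. Fix a smooth vector field $\xi$ with compact support in the interior of $\Omega$, and let $\theta=\theta_n\ge0$ tend to $0$. The map $\mathsf T=\mathrm{id}-\theta\xi$ is a diffeomorphism of $S$. Let $Q$ be the image of $\bar P$ under $\mathsf T$. Its density equals $\bar p$ outside the support of $\xi$, and satisfies uniformly
$$
q=\bar p+\theta\operatorname{div}(\bar p\,\xi)+O(\theta^2). \tag{18}
$$
On $S$, we have $q\sim p$ uniformly and $|\nabla\ln q|\le C\sqrt{\ln n}$.

Let $\hat Q$ be the empirical distribution of any $n$ independent points whose laws average to $Q$. Write $F$ for the distribution function of $Q_U$. The distribution function of $\hat Q_U$ has mean $F$ and variance at most $F(1-F)/n$. Moreover $F(1-F)\le Cq_U$, by positivity in case (B) and by Mills' ratio in case (G). So (14) gives
$$
\mathbb E\,W^2(\hat Q_U,Q_U)=O(A/n)=o(\Psi/n). \tag{19}
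$$

**Lemma 2.** *Under (11), there are $n$ independent points whose laws average to $Q$ and whose empirical distribution $\hat Q$ has the following properties.*

*(a) The law of $\hat Q$ is at most $e^{o(n\eta)}$ times the law of the empirical distribution of $n$ i.i.d. points from $Q$.*

*(b) $\mathbb E\,W^2(\hat Q,P)\le(1+o(1))\big(\Psi/n+\theta^2\|\xi\|^2\big)$.*

*Proof of Lemma 2.* Use a square grid of side $h=1/\lceil\sqrt{n\eta}/L^3\rceil$. The number of cells meeting $S$ is $O(A/h^2)=O(n\eta/L^4)$.

Call a cell $B$ *heavy* if $nQ(B)\ge L$. Heavy cells lie in $S$: the grid tiles $S$ in case (B), and cells meeting $\partial S$ have mass less than $1/n$ in case (G). Each heavy cell defines a group, with size $N_B=\lfloor nQ(B)\rfloor$ and law $\mu_B=Q(\cdot|B)$.

The remainder $Q-\sum_B(N_B/n)\mu_B$ is a nonnegative atomless measure. Its mass is $N_0/n$ for an integer $N_0=O(n\eta/L^3)$. A rescaled Hilbert curve [19] is a surjection $H:[0,1]\to S$ with $|H(y)-H(y')|^2\le CA|y-y'|$. Lift the remainder to $[0,1]$ by a measurable right inverse of $H$, and cut $[0,1]$ into $N_0$ consecutive intervals of mass $1/n$. Mapping back and normalizing gives $N_0$ further groups, each of size one. The squared diameters of their supports sum to at most $CA$.

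We have written $Q=\sum_g(N_g/n)\mu_g$. Draw $N_g$ independent points from each $\mu_g$, and let $\hat\mu_g$ be their empirical distribution.

For (a), generate i.i.d. points from $Q$ by first drawing their group labels. Conditionally on each label $g$ appearing exactly $N_g$ times, their empirical distribution has the law of $\hat Q$. By Stirling's bounds, this event has probability
$$
\frac{n!}{\prod_gN_g!}\prod_g\Big(\frac{N_g}n\Big)^{N_g}\ge\prod_g\frac1{e\sqrt{N_g}}\ge e^{-Cn\eta/L^3}.
$$
The last step uses $N_B\le Cnh^2\le CL^6/\eta$, whence $\ln N_B\le2L$.

For (b), rescale a heavy cell to the unit square. Since $h\sqrt{\ln n}\to0$, the rescaled density $\rho$ of $\mu_B$ tends to $1$ in $C^1$, uniformly in $B$. With $\rho_1$ its first marginal, the map
$$
(u,v)\mapsto\Big(\int_0^u\rho_1(y)\,dy,\ \frac1{\rho_1(u)}\int_0^v\rho(u,y)\,dy\Big)
$$
is a bijection of the square that sends $\rho$ to the uniform law. Its derivative tends uniformly to the identity, so its inverse is $(1+o(1))$-Lipschitz. As $N_B\ge\lfloor L\rfloor\to\infty$, (13) gives, uniformly in $B$,
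$$
\frac{N_B}n\,\mathbb E\,W^2(\hat\mu_B,\mu_B)\le(1+o(1))\frac{h^2\ln N_B}{4\pi n}.
$$
For $x\in B$ we have $N_B\le2L^6p(x)/\eta$. By (4) and (12), the sum of these costs over heavy cells is at most $(1+o(1))\Psi/n$.

Choose a group $g$ with probability $N_g/n$, and then draw $(X,\hat X)$ from an optimal coupling of $\mu_g$ and $\hat\mu_g$. The groups of size one contribute $O(A/n)$, so
$$
\mathbb E|\hat X-X|^2\le(1+o(1))\Psi/n. \tag{20}
$$
Put $Y=\mathsf T^{-1}X$. Given the sample, $(Y,\hat X)$ couples $\bar P$ and $\hat Q$. Since $X-Y=-\theta\xi(Y)$,
$$
\mathbb E\,W^2(\hat Q,\bar P)\le\mathbb E|\hat X-X|^2+\theta^2\,\mathbb E|\xi(Y)|^2-2\theta\,\mathbb E\big[(\hat X-X)\cdot\xi(\mathsf T^{-1}X)\big].
$$
Averaged over the sample, $X$ and $\hat X$ both have law $\mu_g$ given $g$. In the last term we may therefore subtract from $\xi\circ\mathsf T^{-1}$ its value at a fixed point of the support of $\mu_g$. This function is $C$-Lipschitz, and the mean squared diameter of that support is at most $2h^2+CA/n=o(1)$. By Cauchy–Schwarz and (20), the last term is $o(1)\,\theta\sqrt{\Psi/n}$. Together with $W(\bar P,P)=O(1/n)$, this proves (b). ∎

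### E. Bounding the conditional probability of typical sequences from above

For $v^n\in\mathcal V^n$, let $\mathbb P_{v^n}$ be the law under which $V^n=v^n$ and the $U_t$ are independent with densities $p(\cdot|v_t)$. No regularity is assumed of $v^n$. When $J=0$ we have $s=0$, and we read $s/J$ and $s^2/J$ as $0$.

**Lemma 3.** *Assume (11) and fix $\gamma\in(0,1)$. For $n$ large enough and every $v^n$,*
$$
\mathbb P_{v^n}\Big[\hat W^2\le\frac{L^3}n,\quad \hat W^2<(1-\gamma)\Big(\frac\Psi n+\frac{s^2}J\Big)\Big]\le e^{-n\eta L^3}. \tag{21}
$$

The proof builds a test function for (15) from copies of one fixed family, placed at many scales. The family is given by the next lemma, proved in the Appendix. Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

**Lemma 4.** *For every $\kappa\in(0,1)$ there are an integer $\Lambda\ge2$ and a smooth map $\psi:\mathbb R^2\to\mathbb R^m$, compactly supported in $(0,1)^2$, such that:*

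*(i) $\int\psi(u,v)\,du=0$ for every $v$;*

*(ii) for all $z\in\mathbb R^m$, $\ \|z\cdot\psi\|_2\le|z|$, $\ \|\nabla(z\cdot\psi)\|_2\le|z|$ and $\|\Delta(z\cdot\psi)\|_2\le\kappa\Lambda|z|$;*

*(iii) $\Gamma\triangleq\int|\psi|^2\ge(1-\kappa)\dfrac{\ln\Lambda}{2\pi}$.*

*Proof of Lemma 3.* Take $\psi,\Lambda,\Gamma$ from Lemma 4 with $\kappa=\gamma/100$.

*Step 1: the cells.* Cells of level $j$ are the half-open grid squares of side $h_j=\Lambda^{-j}$ in $\Omega$. A cell $B$ of side $h$ is *usable* if
$$
nP(B)\ge L^4\qquad\text{and}\qquad h^{-2}\ge n\eta L^4. \tag{22}
$$
A usable cell has polynomially small side and lies within $O(\sqrt{\ln n})$ of the origin. Let $x_B=(u_B,v_B)$ be its lower left corner and $p_B=P(B)/h^2$. Uniformly over usable cells,
$$
y\mapsto p(x_B+hy)/p_B\quad\text{tends to }1\text{ in }C^2, \tag{23}
$$
on the part of $[-1,2]^2$ where it is defined.

Let $A_j$ be the total area of the usable cells of level $j$. A point $x$ lies in such a cell whenever $2L^4/(np(x))\le h_j^2\le1/(n\eta L^4)$. The number of these $j$ is at least
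$$
\frac1{2\ln\Lambda}\ln_+\frac{p(x)}{2\Lambda^2L^8\eta}.
$$
Integrating over $x$ and using (12),
$$
\sum_jA_j\ge(1-o(1))\frac{2\pi\Psi}{\ln\Lambda}. \tag{24}
$$
From now on we consider only levels that contain a usable cell. By (22) and the boundedness of $p$, there are at most $L/(2\ln\Lambda)$ of them. By (12) and (24), this number is at most $(1+o(1))\sum_jA_j$.

*Step 2: most cells are well populated.* Let $w(y)=\int|\psi(u,y)|^2du$ and $w_B(u,v)=w((v-v_B)/h)$. Call a usable cell *regular* if
$$
\hat P(B)\le2P(B)\qquad\text{and}\qquad\int_Bw_B\,d\hat P\ge(1-\kappa)\Gamma P(B).
$$
Let $(X,\hat X)$ be any coupling of $P$ and $\hat P$, and let $\beta>0$ be a small constant. Suppose that
$$
\mathbb P\big[|X-\hat X|>\beta h,\ \{X,\hat X\}\cap B\ne\emptyset\big]\le\beta P(B). \tag{25}
$$
Apart from this exceptional mass, what arrives in $B$ comes from within distance $\beta h$ of $B$. By (23),
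$$
\hat P(B)\le\big((1+2\beta)^2+\beta+o(1)\big)P(B).
$$
Likewise, what starts in $B$ at distance more than $\beta h$ from its boundary stays in $B$, and changes $w_B$ by at most $\beta\sup|w'|$. Hence
$$
\int_Bw_B\,d\hat P\ge(\Gamma-C\beta-o(1))P(B),
$$
with $C$ independent of $\beta$. Fix $\beta$ so small that (25) implies regularity.

Take the coupling to be optimal, and sum the failure of (25) over the irregular usable cells of one level. Each pair $(X,\hat X)$ is counted at most twice, so
$$
\beta^3h^2\sum_{B\text{ irregular}}P(B)\le2\hat W^2 .
$$
Recall that $P(B)\ge L^4/n$. If $\hat W^2\le L^3/n$, the irregular usable cells of each level therefore have total area at most $C/L$.

*Step 3: the fluctuations persist.* For a usable cell, define
$$
\varphi_B(x)=\frac{p_B}{p(x)}\,\psi\Big(\frac{x-x_B}h\Big),\qquad
Z_B=\frac1{\sqrt{nP(B)}}\sum_t\varphi_B(U_t,v_t).
$$
Let $\bar Z_B=Z_B\mathbf 1\{|Z_B|\le T\}$, where the constant $T$ is chosen below.

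Fix a level $j$, and condition on the cell of that level in which each point falls. This determines which cells are regular, because $w_B$ depends only on the second coordinate. The $U_t$ remain independent, each with density proportional to $p(\cdot,v_t)$ on an interval of length $h_j$. In particular, the $Z_B$ of this level are independent.

For a point in $B$, Lemma 4(i) shows that $\varphi_B(U_t,v_t)$ has mean exactly zero. By (23), its mean squared norm is $(1+o(1))\,w((v_t-v_B)/h_j)$. So a regular cell satisfies $\mathbb E|Z_B|^2\ge(1-\kappa-o(1))\Gamma$.

In a regular cell, $Z_B$ is a sum of at most $2nP(B)$ independent centered vectors, each of norm at most $C/\sqrt{nP(B)}$. Hence $\mathbb E|Z_B|^4\le C$, and truncation lowers the second moment by at most $C/T^2$. Fix $T$ so that $\mathbb E|\bar Z_B|^2\ge(1-2\kappa)\Gamma$ in every regular cell.

Define
$$
e_j^2\triangleq\frac{h_j^2}n\sum_{B\text{ usable, level }j}|\bar Z_B|^2,\qquad E^2\triangleq\sum_je_j^2 .
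$$
Let $A_j'$ be the area of the regular cells of level $j$. The quantity $ne_j^2$ is a sum of $A_j/h_j^2$ conditionally independent terms in $[0,h_j^2T^2]$. By Hoeffding's inequality,
$$
ne_j^2\ge(1-2\kappa)\Gamma A_j'-\kappa\Gamma(A_j+1), \tag{26}
$$
except with probability at most $\exp(-c/h_j^2)\le\exp(-cn\eta L^4)$.

Remove the conditioning, and let $\mathcal H$ be the event that (26) holds at every level. A union bound gives
$$
\mathbb P_{v^n}[\mathcal H^c]\le e^{-n\eta L^3}. \tag{27}
$$
For the rest of the proof, assume $\mathcal H$ and $\hat W^2\le L^3/n$. Step 2 gives $A_j'\ge A_j-C/L$. Summing (26), and using Step 1 and Lemma 4(iii),
$$
nE^2\ge(1-4\kappa-o(1))\,\Gamma\sum_jA_j\ge(1-6\kappa)\Psi. \tag{28}
$$

*Step 4: the test function.* This step is deterministic. For usable cells, set
$$
f_B=\frac{h^2}{\sqrt{nP(B)}}\,\bar Z_B\cdot\varphi_B,\qquad f_j=\sum_{B\text{ of level }j}f_B,\qquad f=\sum_jf_j .
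$$
By construction,
$$
\int f_B\,dP=0,\qquad\int f_B\,d\hat P=\frac{h^2}n|\bar Z_B|^2. \tag{29}
$$
Since $|\bar Z_B|\le T$, we also have
$$
\sup|\nabla f_B|\le\frac{Ch}{\sqrt{nP(B)}},\qquad\sup|D^2f_B|\le\frac C{\sqrt{nP(B)}}. \tag{30}
$$
The usable cells containing a given point have geometrically decreasing masses, all at least $L^4/n$. Hence $\sup|D^2f|\le C/L^2$.

Let $\mathcal Lg=p^{-1}\operatorname{div}(p\nabla g)$. Cells of one level are disjoint, so Lemma 4(ii), (23) and rescaling give
$$
\|f_j\|\le2h_je_j,\qquad\|\nabla f_j\|\le(1+o(1))e_j,\qquad\|\mathcal Lf_j\|\le2\kappa\Lambda e_j/h_j .
$$
For $i<j$, integration by parts yields
$$
|\langle\nabla f_i,\nabla f_j\rangle|=|\langle\mathcal Lf_i,f_j\rangle|\le4\kappa\Lambda^{1-(j-i)}e_ie_j .
$$
These cross terms contribute at most $16\kappa E^2$ to $\|\nabla f\|^2$. Therefore
$$
\|\nabla f\|^2\le(1+17\kappa)E^2. \tag{31}
$$
Similarly, since $\|\mathcal L\imath\|<\infty$,
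$$
|\langle\nabla f,\nabla\imath\rangle|=|\langle f,\mathcal L\imath\rangle|\le C\sum_jh_je_j=o(E).
$$

Now take $F=f-(s/J)\imath$, and put $\Theta^2=E^2+s^2/J$. By (29), $\int F\,d(\hat P-P)=\Theta^2$. The last two displays give $\|\nabla F\|^2\le(1+18\kappa)\Theta^2$. By (16), $s=o(1)$, so $\sup|D^2F|=o(1)$. Inequality (15) becomes
$$
\Theta^2\le(1+9\kappa)\Theta\hat W+o(1)\hat W^2 ,
$$
whence $\Theta\le(1+10\kappa)\hat W$. With (28), we obtain
$$
\hat W^2\ge(1-26\kappa)\big(\Psi/n+s^2/J\big).
$$
The event in (21) is thus contained in $\mathcal H^c$, and (27) concludes the proof. ∎

### F. Proof of Theorem 2

Write $R=R_n$ and fix $\gamma\in(0,1/10)$. By (12), $d_n\to0$ and $L^{1/4}n^{-1/2}=o(d_n)$.

*Achievability.* Choose a smooth field $\xi=(\xi_1,\xi_2)$, compactly supported in the interior of $\Omega$, with $\|\xi-\nabla\imath\|\le\gamma\sqrt J$. Set
$$
\theta=\frac{(I-R)_++2L^{1/4}n^{-1/2}}{(1-2\gamma)J},
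$$
and let $Q,\hat Q$ be as in Lemma 2. We establish three properties of $\hat Q$.

First, Lemma 2(b) and $\|\xi\|\le(1+\gamma)\sqrt J$ give $\mathbb E\,W(\hat Q,P)\le(1+4\gamma)d_n$. By Markov's inequality, with probability at least $2\gamma/3$,
$$
W(\hat Q,P)\le a\triangleq(1+5\gamma)d_n. \tag{32}
$$

Second, the displacement nearly preserves the source marginal. Indeed, $\partial_u\imath=\partial_u\ln p(v|u)$ has conditional mean zero given $U$ under $P$. Hence $\|\mathbb E_P[\xi_1|U]\|\le\gamma\sqrt J$. By (18), the distribution functions of $Q_U$ and $\bar P_U$ differ by $\theta\int\bar p\,\xi_1\,dv+O(\theta^2)$, and they agree outside a fixed compact interval. Inequality (14) gives
$$
W(Q_U,P_U)\le(2+o(1))\gamma\theta\sqrt J+O(\theta^2+1/n)\le3\gamma d_n .
$$
By (19), with probability $1-o(1)$,
$$
W(\hat Q_U,P_U)\le b\triangleq4\gamma d_n. \tag{33}
$$

Third, let $\jmath=\ln\big(q/(p_Up_V)\big)$ on $S$. Changing variables through $\mathsf T$, and then integrating by parts,
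$$
\begin{aligned}
\int\jmath\,dQ&=I+\theta\int\big(\operatorname{div}\xi+\xi\cdot\nabla\ln(p_Up_V)\big)\,dP+O(\theta^2+1/n)\\
&=I-\theta\langle\xi,\nabla\imath\rangle+O(\theta^2+1/n)\\
&\le I-(1-2\gamma)J\theta=\min(I,R)-2L^{1/4}n^{-1/2}.
\end{aligned}
$$
The variable $\int\jmath\,d\hat Q$ has this mean, and its variance is at most $\frac1n\int\jmath^2dQ=O(1/n)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$
\int\jmath\,d\hat Q\le\min(I,R)-n^{-1/2}=R-\eta. \tag{34}
$$

Properties (32)–(34) hold together with probability at least $\gamma/2$. By Lemma 2(a), they hold for an i.i.d. sample from $Q$ with probability at least $e^{-o(n\eta)}$. On (34), the likelihood ratio of $Q^n$ to $(P_U\otimes P_V)^n$ is at most $e^{n(R-\eta)}$. The probability in Lemma 1 therefore satisfies
$$
\Pi\ge\exp\big(-nR+(1-o(1))n\eta\big).
$$
With $|\mathcal M|=\lfloor e^{nR}\rfloor$, the second term in (17) tends to zero.

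The first term also tends to zero. Indeed, $U^n$ can be coupled to agree, with probability $1-o(1)$, with an i.i.d. sample from $\bar P_U$, to which (19) applies with $\theta=0$. We conclude that
$$
\mathsf D(n,R,\epsilon)\le a+2b=(1+13\gamma)d_n .
$$

*Converse.* Consider any code with $|\mathcal M|\le e^{nR}$. We use the usual change of measure [5], [6], based on the identity
$$
\prod_tp_U(u_t)=e^{-n\hat\imath}\prod_tp(u_t|v_t).
$$
Summing over codewords gives, for every event $\mathcal E$ concerning $(U^n,V^n)$ and every real $y$,
$$
\mathbb P[\mathcal E,\ \hat\imath\ge y]\le e^{n(R-y)}\sup_{v^n}\mathbb P_{v^n}[\mathcal E]. \tag{35}
$$
Take $\mathcal E$ to be the sure event and $y=R+n^{-1/2}$. Then, with probability $1-o(1)$,
$$
s\ge(I-R)_+-n^{-1/2}. \tag{36}
$$

Next, let $\mathcal E$ be the event in (21). On it, (16) gives
$$
\hat\imath\ge I-CL^{3/2}n^{-1/2}\ge R-C'\eta L^{3/2}.
$$
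By (35) and Lemma 3,
$$
\mathbb P[\mathcal E]\le\exp\big(C'n\eta L^{3/2}-n\eta L^3\big)\to0 .
$$

Suppose that (36) holds, that $\mathcal E$ does not occur, and that $\hat W\le d_n$. We claim that
$$
\hat W^2\ge(1-\gamma)\big(\Psi/n+s^2/J\big).
$$
If $\hat W^2\le L^3/n$, this follows from the definition of $\mathcal E$. Otherwise $\Psi/n=o(\hat W^2)$ by (12), and $s^2/J\le(1+o(1))\hat W^2$ by (16), which again gives the claim.

With (36), the claim yields $\hat W\ge(1-\gamma)d_n$. This bound is trivial when $\hat W>d_n$. It therefore holds with probability $1-o(1)$, uniformly over codes, and so $\mathsf D(n,R,\epsilon)\ge(1-\gamma)d_n$. Since $\gamma$ is arbitrary, Theorem 2 follows. ∎

## III. Further consequences

### A. Testing against Lipschitz functions

The distance $W_1(\hat P,P)$ is the supremum of $\int f\,d(\hat P-P)$ over $1$-Lipschitz functions $f$. On the square it defines a weaker notion of typicality, which falls within the framework of [4]. The trade-off keeps its form up to constant factors.

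**Theorem 3.** *Let $P$ satisfy (B), with $I>0$. Fix $\epsilon\in(0,1)$ and let $R_n\to I$. If $W_1$ replaces $W$ in Definition 1, the optimal precision lies between $c\,d_n$ and $(1+o(1))d_n$ for large $n$, where $c>0$ depends only on $P$.*

*Proof of Theorem 3.* The upper bound follows from $W_1\le W$. For the lower bound, write $\hat W_1=W_1(\hat P,P)$. We have $\hat W_1\ge s/\sup|\nabla\imath|$. In view of (36), it suffices to show that every code has $\hat W_1\ge c\sqrt{L/n}$ with probability $1-o(1)$.

Use the construction of Lemma 3 with $\gamma=1/2$, and suppose that $\hat W_1\le\sqrt{L/n}$. Then $\hat\imath\ge R-C\eta L$. By (27) and (35), we may assume $\mathcal H$, at the expense of probability $o(1)$.

Repeat Step 2 with a coupling that is optimal for $W_1$. It gives $\beta^2h\sum_{B\text{ irregular}}P(B)\le2\hat W_1$. In case (B), usable cells satisfy $P(B)\ge ch^2$ and $h\ge cL^2/\sqrt n$. The irregular area at each level is thus again at most $C/L$, and (28) gives $E^2\ge cL/n$. Also $E^2\le T^2L/n$.

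We now prune $f$, in the manner of [10]. Let $\lambda=K\sqrt{L/n}$ for a constant $K$, and go through the levels from coarse to fine. Freeze a cell if the sum of the terms kept at coarser levels has gradient norm greater than $\lambda$ somewhere on it. Discard $f_B$ whenever $B$ is contained in a frozen cell, and keep it otherwise. Let $\tilde f$ be the sum of the kept terms.

By (30), each level changes the gradient by at most $C/\sqrt n$. On a cell of level $j$, the gradient of the coarser terms oscillates by at most
$$
Ch_j\sum_{i<j}\frac1{h_i\sqrt n}\le\frac C{\sqrt n}.
$$
Hence $|\nabla\tilde f|\le2\lambda$ everywhere, and $|\nabla\tilde f|\ge\lambda/2$ on frozen cells.

The proof of (31) applies to any subfamily of cells, so $\|\nabla\tilde f\|^2\le2T^2L/n$. The frozen region therefore has area at most $C/K^2$, with $C$ independent of $K$. By (29), pruning removes at most $CL/(K^2n)$ from $\int f\,d(\hat P-P)=E^2$. For $K$ large, this is at most $E^2/2$, and then
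$$
\hat W_1\ge\frac{E^2}{4\lambda}\ge c\sqrt{L/n}. \qquad ∎
$$

### B. The lower tail of the random matching cost

Lemmas 2 and 3 also show how unlikely it is for an i.i.d. sample to be unusually well spread. We are not aware of this estimate in the matching literature.

**Theorem 4.** *Let $P$ satisfy (B), with $I=0$ allowed, and let $\hat P$ be the empirical distribution of $n$ i.i.d. points from $P$. If $x_n\to\infty$ and $\limsup x_n/\ln n<1/(4\pi)$, then*
$$
\mathbb P\big[nW^2(\hat P,P)\le x_n\big]=\exp\Big(-n\,e^{-(4\pi+o(1))x_n}\Big). \tag{37}
$$

*Proof of Theorem 4.* Fix $\gamma>0$ small enough that both choices of $\eta$ below satisfy (11).

Take first $\eta=e^{-4\pi(1-\gamma)x_n}$, and apply Lemma 2 with $\theta=0$, so that $Q=P$. By (b) and Markov's inequality, $nW^2(\hat Q,P)\le x_n$ with probability at least $\gamma/2$. By (a), the probability in (37) is at least $e^{-n\eta}$.

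Take next $\eta=e^{-4\pi(1+3\gamma)x_n}$. Then $x_n<(1-\gamma)\Psi$ and $x_n\le L^3$. Given $V^n=v^n$, the i.i.d. sample has law $\mathbb P_{v^n}$. By Lemma 3, the probability in (37) is at most $e^{-n\eta}$. Letting $\gamma\to0$ completes the proof. ∎

## References

[1] O. Gossner, P. Hernández and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, no. 6, 2006.

[2] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] M. Le Treust and T. J. Oechtering, "Power-estimation trade-off of vector-valued Witsenhausen counterexample with causal decoder," *IEEE Trans. Inf. Theory*, 2024.

[4] M. Raginsky, "Empirical processes, typical sequences, and coordinated actions in standard Borel spaces," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[5] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

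[6] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[7] O. Massicot, G. Cervia and M. Le Treust, "Empirical coordination in the finite blocklength regime: an achievability result—Extended version," arXiv:2605.11810, 2026.

[8] O. Massicot, G. Cervia and M. Le Treust, "A converse result for empirical coordination in the finite-blocklength regime—Extended version," arXiv:2612.18691, 2026.

[9] O. Massicot, G. Cervia and M. Le Treust, "Full characterization of empirical coordination in the finite-blocklength regime—Extended version," arXiv:2612.30826, 2026.

[10] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[11] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, "Scaling hypothesis for the Euclidean bipartite matching problem," *Phys. Rev. E*, vol. 90, 2014.

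[12] L. Ambrosio, F. Stra and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, vol. 173, 2019.

[13] L. Ambrosio, M. Goldman and D. Trevisan, "On the quadratic random matching problem in two-dimensional domains," *Electron. J. Probab.*, vol. 27, 2022.

[14] E. Caglioti and F. Pieroni, "Random matching in 2D with exponent 2 for Gaussian densities," *J. Stat. Phys.*, vol. 191, 2024.

[15] R. Lachièze-Rey and D. Yogeshwaran, "Hyperuniformity and optimal transport of point processes," preprint, 2024.

[16] M. Huesmann and T. Leblé, "The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes," preprint, 2024.

[17] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[18] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, no. 4, 2018.

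[19] H. Sagan, *Space-Filling Curves*. Springer, 1994.

## Appendix: Proof of the technical lemma

*Proof of Lemma 4.* Choose a smooth $\chi$, compactly supported in $(0,1)^2$, with $0\le\chi\le1$ and $\int\chi^2\ge1-\kappa/4$. Let $K>K_0\ge1$ be integers. For each $k\in\mathbb Z^2$ with $k_1\ge K_0$ and $|k|\le K$, take the two functions
$$
\frac{\sqrt2\cos(2\pi k\cdot x)}{2\pi|k|},\qquad\frac{\sqrt2\sin(2\pi k\cdot x)}{2\pi|k|}.
$$
List all these functions as $g_1,\dots,g_m$. Let $G_\alpha$ be the primitive of $g_\alpha$ in $u$ that has zero mean in $u$, and set
$$
\tilde\psi_\alpha=\partial_u(\chi G_\alpha)=\chi g_\alpha+(\partial_u\chi)G_\alpha .
$$
These functions have compact support, and their integrals in $u$ vanish.

For $z\in\mathbb R^m$, put $g=\sum z_\alpha g_\alpha$ and $G=\sum z_\alpha G_\alpha$. Parseval's identity on the unit square gives
$$
\|\nabla g\|_2=|z|,\qquad\|g\|_2,\ \|G\|_2,\ \|\nabla G\|_2\le\frac{|z|}{K_0},\qquad\|\Delta g\|_2,\ \|\Delta G\|_2\le2\pi K|z| .
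$$
By the product rule, there is a constant $C_\chi\ge1$, depending only on $\chi$, such that
$$
\|z\cdot\tilde\psi\|_2,\ \|\nabla(z\cdot\tilde\psi)\|_2\le\Big(1+\frac{C_\chi}{K_0}\Big)|z|,\qquad\|\Delta(z\cdot\tilde\psi)\|_2\le C_\chi K|z| .
$$
Fix $K_0\ge4C_\chi/\kappa$. Set $\psi=\tilde\psi/(1+\kappa/4)$ and $\Lambda=\lceil C_\chi K/\kappa\rceil$. Then (i) and (ii) hold for every $K$.

The squares of the two functions $\tilde\psi_\alpha$ with frequency $k$ sum to
$$
\frac1{2\pi^2|k|^2}\Big(\chi^2+\frac{(\partial_u\chi)^2}{(2\pi k_1)^2}\Big)\ge\frac{\chi^2}{2\pi^2|k|^2}.
$$
As $K\to\infty$ with $K_0$ fixed, the sum of $|k|^{-2}$ over the chosen frequencies is $\pi\ln K+O(1)$. Therefore
$$
\Gamma\ge\frac{1-\kappa/4}{(1+\kappa/4)^2}\cdot\frac{\ln K}{2\pi}-O(1)\ge\Big(1-\frac{3\kappa}4\Big)\frac{\ln K}{2\pi}-O(1).
$$
Since $\ln\Lambda=\ln K+O(1)$, property (iii) holds for $K$ large enough. ∎
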